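\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb E}
\newcommand\reals{\mathbb R}
\newcommand\ind{\mathbf 1}
\newcommand\ii{\mathrm i}
\newcommand\F{\mathcal F}
\newcommand\T{\mathcal T}
\newcommand\M{\mathcal M}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The price of approximate renewals:\\ Minimax policy gradient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a policy gradient can be estimated
from one sample path that returns only approximately to its start state.
Approximate Renewal Monte Carlo (RMC) treats each visit to a small ball around
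that state as a renewal, on the assumption that the value function is locally
Lipschitz. Under this assumption, and for Gibbs policies, we find the minimax
error up to absolute constants, as a function of the path length, the discount
factor, the curvature of the policy, and the return times. The answer shows that no
algorithm based on a single ball is optimal, whatever its radius. For $n$ steps
in dimension $d$ and twice differentiable logits, the best error with one ball
is of order $n^{-1/(2d+2)}$. The minimax error is of order $n^{-1/3}$ for $d=1$,
$n^{-1/4}(\log n)^{3/4}$ for $d=2$, and $n^{-1/(2d)}$ for $d\ge3$. It is attained
by an estimator that uses nested balls. For linear logits, the minimax error of
the gradient exceeds that of the performance by a factor of order
$d/\sqrt{1-\gamma}$. The minimax lower bound also applies to finding a stationary
policy, even when the performance is concave.
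\end{abstract}

\section{Introduction}

Policy gradient methods~\cite{Glynn,Williams} improve the discounted
performance of a policy from a given start state. When the system cannot be
reset, they must rely on returns to that state. The Renewal Monte Carlo (RMC)
algorithm of Subramanian and Mahajan~\cite{SM} cuts the sample path at these
returns and estimates the gradient from the resulting cycles.

In a continuous state space, exact returns may never occur. Approximate
RMC~\cite[Sec.~IV]{SM} therefore cuts the path at visits to a ball of radius
$\rho$ around the start state. If the value function is $L$-Lipschitz on the
ball, this changes the performance by at most
$\gamma L\rho/(1-\gamma)$~\cite[Theorem~2]{SM}. That guarantee leaves three
questions open. First, the algorithm is driven by the gradient, about which the
bound says nothing. Second, small balls are visited rarely, so it is not clear
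what accuracy is possible in $n$ steps. Third, there may be a better way to use
approximate returns.

In this paper, we answer these questions for Gibbs policies. Let
$h\approx1/(1-\gamma)$ and let $\kappa$ bound the second derivative of the logits.
For the performance, the factor $h$ can be removed
(Proposition~\ref{prop:value}). For the gradient, the sharp cost of moving the
start state by $\rho$, when $L\rho\le h$, is of order
\begin{equation}\label{eq:intro}
  \sqrt h\,L\rho\log\frac{eh}{L\rho}+h^{3/4}\sqrt{\kappa L\rho}
\end{equation}
(Theorem~\ref{thm:modulus}). Balancing this cost against the sampling error gives
the best rate that one ball allows (Theorem~\ref{thm:single}). However, that rate
can be beaten. Our main result is a formula for the minimax error, with matching
upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Table~\ref{tab:rates} shows what it gives in dimension $d$.

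\begin{table}[t]
\centering
\caption{Order of the gradient error after $n$ steps in dimension $d$.
Each entry is both an upper and a lower bound.}
\label{tab:rates}
\renewcommand\arraystretch{1.5}
\begin{tabular}{lll}
\hline
Logits & Best with one ball & Minimax\\
\hline
linear & $n^{-\frac1{d+2}}(\log n)^{\frac d{d+2}}$ & $n^{-\frac1{d+2}}$\\
$\kappa>0$, $d=1$ & $n^{-1/4}$ & $n^{-1/3}$\\
$\kappa>0$, $d=2$ & $n^{-1/6}$ & $n^{-1/4}(\log n)^{3/4}$\\
$\kappa>0$, $d\ge3$ & $n^{-1/(2d+2)}$ & $n^{-1/(2d)}$\\
\hline
\end{tabular}
\end{table}

Apart from~\cite{SM}, the closest work is that of Marbach and
Tsitsiklis~\cite{MT}, who enlarge the renewal state to a set in average reward
models and bound the resulting bias. With exact renewals, finite sample bounds
are known for discounted values~\cite{DW}, as are minimax bounds for regenerative
processes~\cite{BA}. The lower bounds for discounted means in~\cite{MMR}, and for
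policy optimization in~\cite{CPR,PPMHR}, are for learners that can restart. Under
global Lipschitz conditions on the model and the policy, the gradient is Lipschitz
in the parameter~\cite{PRB}. The standard $O(h^2)$ smoothness bound~\cite{YGL},
combined with Landau's inequality, gives $h\sqrt{L\rho}$ in place
of~\eqref{eq:intro} for bounded $\kappa$. This leads to the rate
$n^{-1/(2d+2)}$. We are not aware of a better rate, or of a lower bound, for
gradients from approximate returns.

Several of our tools are classical. The rate $n^{-1/(d+2)}$ is that of Lipschitz
regression~\cite{Stone}. Approximating a derivative by bounded functionals is
Stechkin's problem~\cite{Stechkin}. The telescoping sum in our estimator is the
device of multilevel Monte Carlo~\cite{Giles}. Matching a linear estimator to a
hardest pair of models follows Donoho and Liu~\cite{DL}. The idea of realizing a
prescribed function of the parameter from a random number of coin tosses comes
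from work on Bernoulli factories~\cite{HNP}.

\section{Approximate Renewals}\label{sec:model}

Consider a Markov decision process with a separable metric state space, finitely
many actions, and start state $s_0$. The reward $R_t\in[-1,1]$ is a function of
$(S_t,A_t,S_{t+1})$. The discount factor is $\gamma\in[1/2,1)$. Put
$h=\lceil1/(1-\gamma)\rceil$ and $\bar h=\sum_{t<h}\gamma^t$. Then
\begin{equation}\label{eq:gamma}
  \gamma\le e^{-1/h},\qquad \gamma^h\ge1/8,\qquad h/3\le\bar h\le h.
\end{equation}
The policy is $\pi_\theta(a|s)\propto\exp g_\theta(s,a)$ with $\theta\in\reals$. For
a vector parameter, $\theta$ is the displacement along a chosen direction. Let
$V_\theta$ be the value function and $J_\theta=V_\theta(s_0)$ the performance. Primes
on $g$, $V$, and $J$ denote derivatives in $\theta$. The current parameter is
$\theta=0$, so the gradient of interest is $J_0'$.

Let $B^\rho$ be the closed ball of radius $\rho$ around $s_0$. Fix $L>0$,
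$\kappa\in[0,\sqrt h]$, and the distribution function $F$ of any probability measure
on $[0,1]$. Let $\M$ be the class of models and policy families that satisfy the
following conditions:
\begin{enumerate}
\item[(P)] The logits are twice continuously differentiable in $\theta$, with
  $|g_\theta'|\le1$ and $|g_\theta''|\le\kappa$.
\item[(C)] For every $\theta$, $V_\theta$ is $L$-Lipschitz on $B^1$.
\item[(R)] Under $\pi_0$, from every state and for every $\rho\in[0,1]$, the
  expected time to the next visit to $B^\rho$ is at most $6h/F(\rho)$.
\end{enumerate}
Linear logits correspond to $\kappa=0$. Condition (C) is the assumption
of~\cite[Theorem~2]{SM}, taken uniformly in $\theta$. Condition (R) quantifies
recurrence and is void when $F(\rho)=0$. The choice $F(\rho)=\rho^d$ describes a state
that moves in $d$ dimensions near $s_0$.

A \emph{learner} knows $\gamma,L,\kappa,F$, the state space, and the policy family.
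It starts at $s_0$ and acts for $n\ge2h$ steps, without resets. It may choose its
actions in any history dependent way. Let $\mathcal E_n(J)$ and $\mathcal E_n(J')$ be
the minimax mean absolute errors over $\M$ for estimating $J_0$ and $J_0'$.

The letters $c,C$ denote positive absolute constants, which may change from line to
line. Unless stated otherwise, $\asymp$ means equality up to such constants. We
write $\F_t$ for the history up to and including $S_t$.

\subsection{The performance}

The bound in~\cite[Theorem~2]{SM} is proved for a cycle that starts at $s_0$. On a
single path, each cycle starts where the previous one ended. This removes the
horizon from the bound.

\begin{proposition}\label{prop:value}
Suppose $F(\rho)>0$ and $\pi_0$ is used. Cut the path at its visits to $B^\rho$. Let
$\mathsf R^{(i)}$ and $\ell_i$ be the discounted reward and the length of the $i$-th
cycle. Then the approximate RMC estimate
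$\widehat J_N=\sum_{i\le N}\mathsf R^{(i)}/\sum_{i\le N}(1-\gamma^{\ell_i})$ satisfies
$\limsup_N|\widehat J_N-J_0|\le L\rho$ almost surely.
\end{proposition}
\begin{proof}
Let $X_0=s_0,X_1,\dots$ be the states at the visits. The variables
$\xi_i=\mathsf R^{(i)}+\gamma^{\ell_i}V_0(X_i)-V_0(X_{i-1})$ are bounded martingale
differences, and
\begin{multline*}
  \sum_{i\le N}\mathsf R^{(i)}=\sum_{i\le N}(1-\gamma^{\ell_i})V_0(X_i)\\
  +\sum_{i\le N}\xi_i+V_0(X_0)-V_0(X_N).
\end{multline*}
Divide by $\sum_{i\le N}(1-\gamma^{\ell_i})\ge(1-\gamma)N$. The first term becomes a
convex combination of values on $B^\rho$, and the rest tends to zero.
\end{proof}

\begin{remark}
This cancellation does not extend to the likelihood ratio estimator of approximate
RMC. Take states $\{0,\rho\}$ with $L\rho\le1$, reward $LS_t$, and actions $\pm1$ with
logits $a\theta$. Let action $+1$ lead to $\rho$ and action $-1$ lead to $0$. Then (C)
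holds and $J_0'=\gamma L\rho/(2(1-\gamma))$. Every step is a renewal, and its reward
does not depend on its action. So the estimated gradient tends to zero.
\end{remark}

\subsection{The gradient}

Condition (C) controls values but not their derivatives in $\theta$. We therefore
approximate the derivative by functionals that are bounded in the supremum norm.

Let $r=c_0/\sqrt h$, where $c_0\in(0,1/16]$ is an absolute constant chosen in
Lemma~\ref{lem:LR}. Fix a real Schwartz function $\Phi$ with
$\int\Phi(y)e^{\ii\xi y}dy=\ii\xi$ for $|\xi|\le1$. (Multiply $\ii\xi$ by a smooth even
cutoff and invert the Fourier transform.) For $u\ge1$, define
\begin{equation}\label{eq:D}
  D_uf=\frac ur\int\Phi(y)\,f\bigl(r\sin(y/u)\bigr)\,dy.
\end{equation}
Also put $D_0f=0$ and $D_\infty f=f'(0)$. For finite $u$,
\begin{equation}\label{eq:Dnorm}
  |D_uf|\le Cu\sqrt h\sup_{|z|\le r}|f(z)|.
\end{equation}
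If $f$ is a polynomial of degree at most $u$, then $f(r\sin v)$ is a trigonometric
polynomial in $v$ of degree at most $u$. Hence $D_uf=f'(0)$ for such $f$.

Let $b=\kappa/\sqrt h\in[0,1]$ and define
\begin{align}
  \varepsilon(u)&=2^{-u}+b/(1+u), && u\ge0,\notag\\
  \omega(y)&=y\log(e/y)+\sqrt{by}, && 0\le y\le1,\label{eq:omega}
\end{align}
with $\omega(0)=0$ and $\omega(y)=\omega(1)$ for $y>1$. The function $\omega$ is concave
and nondecreasing, and
\begin{equation}\label{eq:legendre}
  \inf_{u\ge0}\{uy+\varepsilon(u)\}\le2\omega(y).
\end{equation}
To see this, take $u=\log_2(1/y)+\sqrt{b/y}$ for $0<y\le1$, take $u=0$ for $y>1$, and
let $u\to\infty$ for $y=0$. Since $\varepsilon(0)=2\varepsilon(1)$, replacing any $u<1$
by $0$ at most doubles $\varepsilon(u)$.

\begin{lemma}\label{lem:LR}
Assume (P) and let $W_t(z)=\prod_{i=0}^t\pi_z(A_i|S_i)/\pi_0(A_i|S_i)$. If $c_0$ is
small enough, then under $\pi_0$, from any initial state, and for
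$u\in\{0\}\cup[1,\infty)$,
\[
  \|D_uW_t-W_t'(0)\|_4\le C\sqrt h\,\varepsilon(u)\,e^{t/(2h)}.
\]
\end{lemma}
\begin{proof}
A complex variable $X$ with mean zero and $|X|\le x\le1$ has
$\E|1+X|^4\le1+11x^2$. Consider a product of $t+1$ adapted factors, each with
conditional mean one and each within $1/(3\sqrt h)$ of one. By successive
conditioning, its $L^4$ norm is at most $\Gamma_t:=2e^{t/(2h)}$. We use this twice.

First, linearize the logits. Let $w_z=\pi_z/\pi_0$ and
\[
  \bar w_z(s,a)=\frac{e^{zg_0'(s,a)}}{\sum_{\tilde a}\pi_0(\tilde a|s)e^{zg_0'(s,\tilde a)}},
\]
and let $\bar W_t(z)$ be the product of the $\bar w_z(S_i,A_i)$. For complex
$|z|\le1/4$, $\bar w_z$ is analytic, has mean one under $\pi_0$, and satisfies
$|\bar w_z-1|\le C|z|$. For small $c_0$, we get $\|\bar W_t(z)\|_4\le\Gamma_t$ on
$|z|\le4r$. By Cauchy's formula, the $j$-th Taylor coefficient of $\bar W_t$ has norm
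at most $\Gamma_t(4r)^{-j}$. Since $W_t'(0)=\bar W_t'(0)$, this settles the case $u=0$.

For $u\ge1$, $D_u$ is exact on the terms of degree at most $u$. The sum of the other
terms has norm at most $2\Gamma_t4^{-u}$ on $[-r,r]$. Hence
\begin{equation}\label{eq:analytic}
  \|D_u\bar W_t-W_t'(0)\|_4\le C\Gamma_tu4^{-u}/r\le C\Gamma_t\sqrt h\,2^{-u}.
\end{equation}

Second, fix a real $z$ with $|z|\le r$ and $\kappa z\ne0$. For complex $v$ with
$|v|\le r/(\kappa z^2)$, the factor $\bar w_z+v(w_z-\bar w_z)$ has mean one. It is
within $Cr$ of one, because $|w_z-\bar w_z|\le C\kappa z^2$. For small $c_0$, the product
of these factors is thus a polynomial in $v$ with norm at most $\Gamma_t$ on that disc.
The radius of the disc is at least $1/c_0$. The product equals $\bar W_t(z)$ at $v=0$
and $W_t(z)$ at $v=1$. The Schwarz lemma for $L^4$-valued functions gives
\[
  \|W_t(z)-\bar W_t(z)\|_4\le2\Gamma_t\kappa z^2/r,
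\]
which also holds when $\kappa z=0$. Substituting in~\eqref{eq:D} and using
$\int y^2|\Phi(y)|dy<\infty$, we get $\|D_u(W_t-\bar W_t)\|_4\le C\Gamma_t\kappa/u$.
Adding~\eqref{eq:analytic} completes the proof.
\end{proof}

For a stopping time $\tau$, let $W_{\tau,t}$ be the product $W_t$ computed on the path
that begins at time $\tau$. Define the reweighted return
\begin{equation}\label{eq:Y}
  Y_\tau(z)=\sum_{t\ge0}\gamma^tR_{\tau+t}W_{\tau,t}(z).
\end{equation}
We apply $D_u$ to this series term by term. Under $\pi_0$,
\begin{equation}\label{eq:unbiased}
  \E[D_uY_\tau\mid\F_\tau]=D_uV(S_\tau),
\end{equation}
where $V(s)$ denotes the function $\theta\mapsto V_\theta(s)$. For finite $u$, this is
Fubini's theorem. For $u=\infty$, it is the usual likelihood ratio formula. Termwise
differentiation is valid because the derivative of the expected reward at time $t$ is
at most $2(t+1)$ in absolute value.

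\begin{theorem}\label{thm:modulus}
Under (P) and (C), for $\rho\le1$ and $s\in B^\rho$,
\[
  |V_0'(s)-J_0'|\le Ch^{3/2}\omega(L\rho/h).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:LR}, \eqref{eq:unbiased}, and $\gamma\le e^{-1/h}$, we have
$|D_uV(s)-V_0'(s)|\le Ch^{3/2}\varepsilon(u)$ at every state, including $s_0$.
By~\eqref{eq:Dnorm} and (C), $|D_uV(s)-D_uJ|\le Cu\sqrt h\,L\rho$. Add these bounds and
use~\eqref{eq:legendre}.
\end{proof}

For $L\rho\le h$, this bound is~\eqref{eq:intro}. Remark~\ref{rem:sharp} shows that it
is sharp.

\section{Estimation with Nested Balls}\label{sec:upper}

By~\eqref{eq:Dnorm}, a functional $D_u$ with small $u$ changes little when the start
state moves, so it can be estimated from a large ball. By Lemma~\ref{lem:LR}, the
difference of two functionals with large indices has small variance, so a few visits
to a small ball suffice for it. We write the derivative as a sum of such differences
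and give each its own ball.

Let $K=\lfloor\log_2(n/h)\rfloor$ and $\rho_0=0$. For $1\le k\le K$, define
\[
  \rho_k=\min\{\rho\ge0:F(\rho)\ge2^{k-K}\},\quad
  \delta_k=\frac{L(\rho_k-\rho_{k-1})}h,
\]
and put $\delta_{K+1}=1$. The two quantities that govern the errors are
\begin{align}
  \Psi_n&=\min_{0\le k\le K}\bigl\{L\rho_k/h+2^{-k/2}\bigr\},\label{eq:Psi}\\
  \Omega_n&=\max\Bigl\{\sum_{k=1}^{K+1}\lambda_k\,
    \omega\Bigl(\frac{\delta_k}{\lambda_k}\Bigr):
    \sum_{k=1}^{K+1}2^k\lambda_k^2\le1\Bigr\}.\label{eq:Omega}
\end{align}
The maximum is over $\lambda_k\ge0$, and a term with $\lambda_k=0$ is zero.

\begin{lemma}\label{lem:dual}
There are $u_1\ge\dots\ge u_K\ge u_{K+1}=0$, each equal to $0$ or to $2^j$ for an
integer $j\ge0$, such that
\begin{equation}\label{eq:dual}
  \sum_{k=1}^Ku_k\delta_k+\Bigl(\sum_{k=1}^{K+1}2^{-k}\varepsilon(u_k)^2\Bigr)^{1/2}
  \le C\Omega_n.
\end{equation}
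\end{lemma}
\begin{proof}
Using only $\lambda_{K+1}$ in~\eqref{eq:Omega} gives $\Omega_n\ge2^{-(K+1)/2}$, which
accounts for the term $k=K+1$.

The function $\sum_{k\le K}(u_k\delta_k+\lambda_k\varepsilon(u_k))$ is continuous, convex
in $u\in[0,\infty)^K$, and affine in $\lambda$ on the compact convex set
$\{\lambda\ge0:\sum_{k\le K}2^k\lambda_k^2\le1\}$. By the minimax theorem~\cite{Sion}, the
infimum over $u$ and the maximum over $\lambda$ commute. Maximizing first gives the left
side of~\eqref{eq:dual} without the term $k=K+1$. Minimizing first gives at most
$2\Omega_n$, by~\eqref{eq:legendre}. So some real sequence satisfies~\eqref{eq:dual}.

Now replace $u_k$ by $\min_{i\le k}u_i$. The first sum does not increase. The second at
most doubles, because $\varepsilon(\min_{i\le k}u_i)^2\le\sum_{i\le k}\varepsilon(u_i)^2$.
Finally, replace entries below one by zero and round the others up to a power of two.
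This costs at most a factor of two.
\end{proof}

Fix such a sequence and put $u_0=\infty$. Let $\Delta_k=D_{u_k}-D_{u_{k+1}}$ for
$0\le k\le K$, so that $\sum_k\Delta_kJ=J_0'$. Algorithm~\ref{alg:nested} estimates the
$k$-th term from visits to $B^{\rho_k}$. Note that $\T_0=\{0\}$.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{Radii $\rho_k$, indices $u_k$, path length $n$}
Follow $\pi_0$ for $n$ steps.\;
Form the blocks $[mh,(m+1)h)$, $0\le m<2^K$.\;
\For{level $k=0$ to $K$}{
  Set $N_k=\lceil2^k/100\rceil$.\;
  In each block, mark the first visit to $B^{\rho_k}$, if any.\;
  Let $\T_k$ be the first $N_k$ marked times, or all of them if there are fewer.\;
  For $\tau\in\T_k$, let $\widetilde Y_\tau$ be the sum~\eqref{eq:Y} restricted to
  $\tau+t<n$.\;
}
Return $\widehat G=\sum_{k=0}^KN_k^{-1}\sum_{\tau\in\T_k}\Delta_k\widetilde Y_\tau$.\;
\caption{Gradient estimation with nested balls.}
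\label{alg:nested}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every model in $\M$, Algorithm~\ref{alg:nested} satisfies
\[
  \E|\widehat G-J_0'|\le Ch^{3/2}\Omega_n.
\]
\end{theorem}
\begin{proof}
Put $\sigma_k=h^{3/2}\varepsilon(u_{k+1})$ and
$\Sigma=(\sum_{k=0}^K2^{-k}\sigma_k^2)^{1/2}$. By Lemma~\ref{lem:dual},
$\Sigma\le Ch^{3/2}\Omega_n$. By Lemma~\ref{lem:LR} and the strong Markov property, for a
stopping time $\tau$ and conditionally on $\F_\tau$,
\begin{equation}\label{eq:tail}
  \Bigl\|\sum_{t\ge t_0}\gamma^t|\Delta_kW_{\tau,t}|\Bigr\|_4\le C\sigma_ke^{-t_0/(2h)}.
\end{equation}
In particular, $|\Delta_kJ|\le C\sigma_k$. The error of level $k$ is
\begin{multline*}
  \frac1{N_k}\sum_{\tau\in\T_k}\Delta_k\Bigl[(\widetilde Y_\tau-Y_\tau)
  +(V(S_\tau)-J)\\
  +(Y_\tau-V(S_\tau))\Bigr]-\Bigl(1-\frac{|\T_k|}{N_k}\Bigr)\Delta_kJ.
\end{multline*}
We bound the four parts in this order, using $N_k\asymp2^k$.

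\emph{Truncation.} A time in block $m$ loses only terms with $t\ge(2^K-m-1)h$. Each
block contributes at most one time to $\T_k$. By~\eqref{eq:tail} and the
Cauchy--Schwarz inequality, the total mean absolute error is at most
$C\sum_k\sigma_k/N_k\le C\Sigma$.

\emph{Bias.} This part vanishes if $k=0$ or $u_k=u_{k+1}$. Otherwise
$u_k+u_{k+1}\le3(u_k-u_{k+1})$. By~\eqref{eq:Dnorm}, (C), and summation by parts, the
total is at most
\[
  C\sqrt h\sum_{k=1}^K(u_k-u_{k+1})L\rho_k=Ch^{3/2}\sum_{k=1}^Ku_k\delta_k,
\]
which is at most $Ch^{3/2}\Omega_n$.

\emph{Noise.} The levels share one path, so we must bound their covariances. Let
$\xi_{k,m}=\Delta_k(Y_\tau-V(S_\tau))$ if $\T_k$ has a time $\tau$ in block $m$, and let
$\xi_{k,m}=0$ otherwise. Let $p_{k,m}$ be the probability of the first case. Then
$\sum_mp_{k,m}\le N_k$. The selected time is a stopping time, so
$\E[\xi_{k,m}|\F_{mh}]=0$ by~\eqref{eq:unbiased}. Thus
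$\xi_{k,m}=\sum_{l\ge0}\xi_{k,m,l}$, where
\[
  \xi_{k,m,l}=\E[\xi_{k,m}|\F_{(m+l+1)h}]-\E[\xi_{k,m}|\F_{(m+l)h}].
\]
For $l\ge1$, the centering and all terms of~\eqref{eq:Y} with $t<(l-1)h$ are
$\F_{(m+l)h}$-measurable and cancel in this difference. Hence~\eqref{eq:tail} gives, for
all $l\ge0$ and $1\le q\le4$,
\[
  \E|\xi_{k,m,l}|^q\le(C\sigma_ke^{-l/2})^q\,p_{k,m}.
\]
The variables $\xi_{k,m,l}$ and $\xi_{k',m',l'}$ are orthogonal unless $m+l=m'+l'$. Let
$M_k=\sum_m\xi_{k,m}$ and $k\le k'$. For each pair $(l,l')$, apply H\"older's inequality
with exponents $4/3$ and $4$, jointly to the expectation and the sum over $m$. Summing
over $(l,l')$ gives
\[
  |\E M_kM_{k'}|\le C\sigma_k\sigma_{k'}N_k^{3/4}N_{k'}^{1/4}.
\]
Therefore
\[
  \E\Bigl(\sum_k\frac{M_k}{N_k}\Bigr)^2
  \le C\sum_{k,k'}\frac{\sigma_k}{2^{k/2}}\frac{\sigma_{k'}}{2^{k'/2}}\,2^{-|k-k'|/4}
  \le C\Sigma^2.
\]

\emph{Missing visits.} For $k\ge4$, group the blocks into $2^{k-4}$ windows of
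$16h2^{K-k}$ steps. By (R) and Markov's inequality, each window contains a visit to
$B^{\rho_k}$ with conditional probability at least $1/2$. So the number of marked times
dominates a binomial variable with mean $2^k/32$. Hoeffding's inequality gives
$\mathbb P(|\T_k|<N_k)\le Ce^{-c2^k}$, and this bound is trivial for $k<4$. The total mean
absolute error is at most $C\sum_k\sigma_ke^{-c2^k}\le C\Sigma$.
\end{proof}

\begin{remark}\label{rem:one}
The same proof applies to a single level $k$. The estimate
$N_k^{-1}\sum_{\tau\in\T_k}\widetilde Y_\tau(0)$ of $J_0$ has error at most
$L\rho_k+Ch2^{-k/2}$, since~\eqref{eq:tail} then holds with $\sigma_k=h$. Hence
$\mathcal E_n(J)\le Ch\Psi_n$. The estimate
$N_k^{-1}\sum_{\tau\in\T_k}\widetilde Y_\tau'(0)$ of $J_0'$ has error at most
\begin{equation}\label{eq:oneball}
  Ch^{3/2}\bigl[\omega(L\rho_k/h)+2^{-k/2}\bigr].
\end{equation}
Here $\sigma_k=h^{3/2}$, and the bias is bounded by Theorem~\ref{thm:modulus}.
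\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section, we show that no learner improves on Theorem~\ref{thm:upper}. The hard
models hide, at each distance from $s_0$, a small oscillation in $\theta$ with a large
derivative.

\subsection{A family of models}

The actions are $\pm1$. A \emph{probe} is a pair $(\varphi,\psi)$. Here
$\varphi\colon\reals\to\reals$ is smooth with $|\varphi'|\le1$ and $|\varphi''|\le\kappa$,
and $\psi$ maps finite action sequences to $[-1,1]$.

A model is specified by finitely many probes $(\varphi_k,\psi_k)$, selection probabilities
$p_k(x)$, and amplitudes $\alpha_k(x)\in[-1/2,1/2]$, for $x\in[0,1]$. The points of
$[0,1]$ are the \emph{entry states}, and $s_0=0$. From an entry state $x$, the system
makes the following excursion:
\begin{enumerate}
\item In one step, it draws an index $k$ with probability $p_k(x)$.
\item It runs rounds of $h+2$ steps, during which the logit of action $a$ is
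  $a\varphi_k(\theta)$ and the actions are recorded in the state. After each round, this
  phase ends with probability $1/2$. Let $G\ge1$ be the number of rounds.
\item It tosses a coin with values $\pm1$ and mean $\alpha_k(x)\psi_k$, where $\psi_k$ is
  evaluated on the recorded actions. The value of the coin is the reward in each of the
  next $h$ steps. The last of these steps leads to a new entry state, drawn
  independently from $F$.
\end{enumerate}
All other rewards and logits are zero. A state is a pair of $x$ and a label from a
countable set, with one label reserved for entry states. The distance between two
states is $|x-\tilde x|$, plus $2$ if the labels differ. Thus, for $\rho\le1$, $B^\rho$ is
the set of entry states in $[0,\rho]$.

Condition (P) holds by construction. From any state, the expected time to the next entry
is at most $1+2(h+2)+h\le6h$. So (R) holds under every policy.

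Define the \emph{response} of a probe as
\[
  f(\theta)=\bar h\,\E_\theta\bigl[\gamma^{1+G(h+2)}\psi\bigr].
\]
The length of an excursion is independent of $x$, $k$, and the actions. Let
$\beta=\E\gamma^{1+G(h+2)+h}\le1/e$. Then
\begin{equation}\label{eq:V}
\begin{split}
  V_\theta(x)&=U_\theta(x)+\frac\beta{1-\beta}\int U_\theta\,dF,\\
  U_\theta(x)&=\sum_kp_k(x)\alpha_k(x)f_k(\theta).
\end{split}
\end{equation}

\begin{lemma}\label{lem:probe}
\leavevmode
\begin{enumerate}
\item[(a)] For each $y\in(0,1]$, there is a probe with
\[
  \sup_\reals|f|\le hy,\quad f'(0)\asymp h^{3/2}\omega(y),\quad
  \sup_\reals|f''|\le Ch^2.
\]
\item[(b)] There is a probe with $f'(0)=0$ and $f''\le-ch^2$ on
$\Theta_0=[-c_1h^{-1/2},c_1h^{-1/2}]$, where $c_1>0$ is an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta=\arctan h^{-1/2}$. For a round with actions $A_1,\dots,A_{h+2}$, put
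\[
  Z=\exp\Bigl(\ii\vartheta\sum_{t=1}^hA_t\Bigr)\ind\{A_{h+1}\ne A_{h+2}\}.
\]
If the logit is $av$, the actions are independent with mean $\mu=\tanh v$. So
$\E Z=\frac12(1+1/h)^{-h/2}\zeta(v)$, where
\[
  \zeta(v)=(1-\mu^2)\bigl(1+\ii\mu/\sqrt h\bigr)^h.
\]
For all real $v$, we have $|1+\ii\mu/\sqrt h|^h\le e^{\mu^2/2}$. It follows that
$|\zeta|\le1$ and $|\zeta^{(j)}|\le Ch^{j/2}$ for $j\le3$. The argument of $\zeta(v)$ is
$h\arctan(\mu/\sqrt h)$, so $|\im\zeta(v)|\le\sqrt h|v|$. Also,
\[
  \zeta(0)=1,\qquad\zeta'(0)=\ii\sqrt h,\qquad\zeta''(0)=-(h+1).
\]
Put $q=\frac14\gamma^{h+2}(1+1/h)^{-h/2}$. By~\eqref{eq:gamma}, $1/256\le q\le1/4$. Let
$Z_j$ be the value of $Z$ in round $j$.

For (a), we give one probe for each term of $\omega$. Let $j\ge1$ satisfy
$q^j<y\le q^{j-1}$, so that $j\asymp\log(e/y)$. Take
\[
  \varphi(\theta)=\theta,\qquad\psi=yq^{1-j}\ind\{G=j\}\im(Z_1\cdots Z_j).
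\]
Since $\mathbb P(G=j)=2^{-j}$, the response is $f=\gamma\bar hqy\im\zeta^j$. Hence
$|f|\le hy$, $f'(0)\asymp h^{3/2}yj$, and $|f''|\le Ch^2yj^2\le Ch^2$.

If $b>0$, take also
\[
  \varphi(\theta)=\frac y{\sqrt h}\sin\Bigl(\theta\sqrt{bh/y}\Bigr),\quad
  \psi=\ind\{G=1\}\im Z_1.
\]
Then $|\varphi'|\le\sqrt{by}\le1$ and $|\varphi''|\le b\sqrt h=\kappa$. The response is
$f(\theta)=\gamma\bar hq\im\zeta(\varphi(\theta))$. Hence $|f|\le hy$,
$f'(0)\asymp h^{3/2}\sqrt{by}$, and $|f''|\le Ch(h+\kappa\sqrt h)\le Ch^2$. The probe with
the larger value of $f'(0)$ proves (a).

For (b), take $\varphi(\theta)=\theta$ and $\psi=\ind\{G=1\}\re Z_1$. Then
$f=\gamma\bar hq\re\zeta$. So $f'(0)=0$, $f''(0)\le-ch^2$, and $|f'''|\le Ch^{5/2}$.
\end{proof}

\begin{remark}\label{rem:sharp}
For $\rho>0$, use only the probe with $y=\min\{1,L\rho/h\}$, and let
$\alpha(x)=\frac12(1-x/\rho)_+$. By~\eqref{eq:V}, (C) holds and
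$J_0'-V_0'(\rho)=f'(0)/2$. So Theorem~\ref{thm:modulus} is sharp in all its parameters.
\end{remark}

\subsection{The minimax error}

We compare two models that differ only in the signs of some amplitudes. Two coins with
means $\pm m$, $|m|\le1/2$, have Kullback--Leibler divergence at most $3m^2$. Excursions
last more than $2h$ steps, so at most $2^K$ of them begin within $n$ steps. The first
begins at $0$. The others begin at independent draws from $F$, whatever the learner does.

Suppose the amplitudes whose signs differ are at most $\bar\alpha(x)$ in absolute value.
By the chain rule, the divergence between the two laws of the learner's observations is
at most
\begin{equation}\label{eq:KL}
  3\bar\alpha(0)^2+3\cdot2^K\int\bar\alpha^2\,dF.
\end{equation}
If the divergence is at most $1/2$, then Pinsker's inequality shows that every test errs
with probability at least $1/4$ in one of the two models.

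\begin{theorem}\label{thm:lower}
The following hold for every learner.
\begin{enumerate}
\item[(a)] If it returns an estimate $\widehat G$, then
  $\E|\widehat G-J_0'|\ge ch^{3/2}\Omega_n$ for some model in $\M$.
\item[(b)] If it returns a parameter $\hat\theta\in\Theta_0$, then
  $\E|J'_{\hat\theta}|\ge ch^{3/2}\Omega_n$ for some model in $\M$ whose performance is
  strictly concave on $\Theta_0$ and has its maximum over $\Theta_0$ in the interior.
\item[(c)] If it returns an estimate $\widehat J$, then $\E|\widehat J-J_0|\ge ch\Psi_n$
  for some model in $\M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(\lambda_k)$ attain the maximum in~\eqref{eq:Omega}. Discard the indices with
$\lambda_k\delta_k=0$, which contribute nothing. For each remaining $k$, take the probe of
Lemma~\ref{lem:probe}(a) with $y_k=\min\{1,\delta_k/\lambda_k\}$. Let probe $0$ be that of
Lemma~\ref{lem:probe}(b).

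For $k\le K$, let $\chi_k$ equal one on $[0,\rho_{k-1}]$, vanish on $[\rho_k,1]$, and be
linear in between. Let $\chi_{K+1}=1$. Put $\Lambda(x)=\sum_k\lambda_k\chi_k(x)$. By the
Cauchy--Schwarz inequality, $\Lambda\le\sum_k\lambda_k\le1$. For a small absolute constant
$\eta\le1/13$, define two models by $p_0=\alpha_0=1/2$ and
\[
  p_k(x)=\frac{\lambda_k\chi_k(x)}{2\Lambda(x)},\qquad
  \alpha_k(x)=\pm2\eta\Lambda(x),\qquad k\ge1.
\]
Where $\Lambda(x)=0$, use any fixed $p_k$ that sum to $1/2$. Then
\[
  U^\pm_\theta(x)=\tfrac14f_0(\theta)\pm\eta\sum_k\lambda_k\chi_k(x)f_k(\theta).
\]
On $[\rho_{k-1},\rho_k]$, only $\chi_k$ varies, and
$\lambda_k|f_k|\le h\delta_k=L(\rho_k-\rho_{k-1})$. So (C) holds, and both models are in
$\M$.

By the definition of $\rho_k$, the set where $\chi_k>0$ has $F$-measure at most $2^{k-K}$.
Therefore
\begin{align*}
  2^K\int\Lambda^2dF&\le\sum_{k,k'}\lambda_k\lambda_{k'}2^{\min\{k,k'\}}\\
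  &\le\sum_{j\in\mathbb Z}2^{-|j|/2}\sum_k2^k\lambda_k^2\le6.
\end{align*}
So~\eqref{eq:KL} is at most $84\eta^2\le1/2$.

By~\eqref{eq:V}, there are numbers $m_k\in[1,2]$ such that
\[
  J^\pm_\theta=\frac{f_0(\theta)}{4(1-\beta)}\pm\eta\sum_km_k\lambda_kf_k(\theta).
\]
The two gradients at zero are thus $\pm\Gamma$, where $\Gamma\asymp\eta h^{3/2}\Omega_n$.
The sign of $\widehat G$ is a test between the models, and this proves (a).

For (b), take $\eta$ small enough that both performances have second derivative at most
$-ch^2$ on $\Theta_0$. This is possible because $|f_k''|\le Ch^2$ and $\sum_k\lambda_k\le1$.
Since $\Omega_n\le2$, we have $\Gamma\le C\eta h^{3/2}$. So, for small $\eta$, both
maximizers are interior. By concavity, the derivative of $J^+$ is at least $\Gamma$ at
every $\theta\le0$ in $\Theta_0$. Likewise, the derivative of $J^-$ is at most $-\Gamma$ at
every $\theta\ge0$ in $\Theta_0$. The sign of $\hat\theta$ is again a test, and this
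proves~(b).

For (c), use the single probe $\varphi=0$, $\psi=1$. Its response is a constant in
$[ch,h]$. Let $k\le K$ be the first index with $L\rho_k\ge h\Psi_n/2$, and put
$\chi(x)=(1-x/\rho_k)_+$. If there is no such index, put $k=K+1$ and $\chi=1$. In both
cases, \eqref{eq:Psi} at index $k-1$ gives $2^k\Psi_n^2\le8$. Also $\Psi_n\le1$. Take
$\alpha=\pm\eta\Psi_n\chi$. Then (C) holds, and~\eqref{eq:KL} is at most $27\eta^2$. The two
performances have opposite signs and absolute value at least $c\eta h\Psi_n$.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with Remark~\ref{rem:one} gives
our main result.

\begin{corollary}\label{cor:main}
For all $\gamma\in[1/2,1)$, $L>0$, $\kappa\in[0,\sqrt h]$, $F$, and $n\ge2h$,
\[
  \mathcal E_n(J)\asymp h\Psi_n\qquad\text{and}\qquad
  \mathcal E_n(J')\asymp h^{3/2}\Omega_n.
\]
\end{corollary}

\section{Rates in Dimension $d$}\label{sec:rates}

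We now take $F(\rho)=\rho^d$ for an integer $d\ge1$. We first evaluate the minimax errors
and then compare them with what one ball can achieve.

\subsection{The minimax rates}

\begin{corollary}\label{cor:rates}
Let $r_n=(L^dh^3/n)^{1/(d+2)}$. For all $n\ge n_0(d,L,\gamma)$, we have
$\mathcal E_n(J)\asymp r_n$ and
\[
  \mathcal E_n(J')\asymp d\sqrt h\,r_n+h^{3/4}\sqrt{\kappa L}\,t_n,
\]
where
\[
  t_n=\begin{cases}
    0,&d=1,\\
    (h/n)^{1/4}\log^{3/4}(n/h),&d=2,\\
    (h/n)^{1/(2d)},&d\ge3.
  \end{cases}
\]
The implied constants do not depend on $d$.
\end{corollary}
\begin{proof}
Put $\ell=L/h$, $N=2^K$, and $v=(\ell^d/N)^{1/(d+2)}\asymp r_n/h$. Then
$\rho_k=(2^k/N)^{1/d}$ for $k\ge1$. Let $k_*=\lceil2\log_2(1/v)\rceil$. For large $n$,
$d+2\le k_*\le K$ and $\ell\rho_{k_*}\asymp2^{-k_*/2}\asymp v$. Hence $\Psi_n\asymp v$.
Moreover, $\delta_1\asymp\ell N^{-1/d}$ and
\[
  \delta_k\asymp d^{-1}v\,2^{(k-k_*)/d},\qquad2\le k\le K.
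\]

In~\eqref{eq:Omega}, the indices $k>k_*$ contribute at most $Cv$, because $\omega\le2$ and
$\lambda_k\le2^{-k/2}$. Up to a factor of two, we may maximize separately for the two terms
of~\eqref{eq:omega}, each held constant beyond $y=1$. By concavity, each summand is
nondecreasing in $\lambda_k$.

Consider the logarithmic term and write $k=k_*-i$, with $0\le i\le k_*-2$. Every feasible
point has $\lambda_k\le Cv2^{i/2}$, and the choice $\lambda_k=cv2^{i/4}$ is feasible. At
both of these values, the summand is of order $\delta_k(1+i+\log d)$. Summing gives
\[
  \frac vd\sum_{i=0}^{k_*-2}2^{-i/d}(1+i+\log d)\asymp dv.
\]
The index $k=1$ adds $O(N^{-1/d}\log N)=o(v)$.

For the square root term, write $\lambda_k=2^{-k/2}x_k$ with $\sum_kx_k^2\le1$. For $k\le K$,
the summand is at most
\[
  \sqrt{b\lambda_k\delta_k}\le\sqrt{b\ell}\,N^{-\frac1{2d}}\,
  2^{k(\frac1{2d}-\frac14)}\sqrt{x_k},
\]
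and it equals the left side when $\delta_k\le\lambda_k$. There are three cases.
\begin{itemize}
\item If $d=1$, the sum over $k\le k_*$ is bounded by an increasing geometric series, and
  is at most $Cv$.
\item If $d=2$, H\"older's inequality gives $\sum_{k\le K}\sqrt{x_k}\le K^{3/4}$. The choice
  $x_k=K^{-1/2}$ for $k\le K/4$ attains this order, and has $\delta_k\le\lambda_k$ for large
  $n$.
\item If $d\ge3$, the sum is bounded by a geometric series with ratio at most $2^{-1/12}$.
  It is at most $C\sqrt{b\ell}N^{-1/(2d)}$, and $x_1=1$ attains this order.
\end{itemize}
Since $h^{3/2}\sqrt{b\ell}=h^{3/4}\sqrt{\kappa L}$, the result follows from
Corollary~\ref{cor:main}.
\end{proof}

In particular, for linear logits, $\mathcal E_n(J')\asymp d\sqrt h\,\mathcal E_n(J)$. The
gradient can thus be estimated at the Lipschitz rate, although by Remark~\ref{rem:sharp}
its Lipschitz constant in the state is unbounded over $\M$.

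\subsection{The limit of a single ball}

Call a learner a \emph{$\rho$-learner} if it uses the state $S_t$ only through the indicator
$\ind\{S_t\in B^\rho\}$ and the action probabilities $\pi_\theta(\cdot|S_t)$,
$\theta\in\reals$. It sees all actions and rewards and is otherwise unrestricted. Both the
likelihood ratio and the simultaneous perturbation variants of approximate RMC are
$\rho$-learners, for any number of cycles and any perturbation size. The second estimator
of Remark~\ref{rem:one} is a $\rho_k$-learner.

\begin{theorem}\label{thm:single}
For every $\rho\in[0,1]$ and every $\rho$-learner, there is a model in $\M$ on which
$\E|\widehat G-J_0'|$ is at least
\begin{equation}\label{eq:single}
  ch^{3/2}\Bigl[\omega\Bigl(\frac{L\rho}h\Bigr)
  +\min\Bigl\{\frac Lh,\frac1{\sqrt{1+2^K\rho^d}}\Bigr\}\Bigr].
\end{equation}
Consequently, for fixed $\gamma,L,\kappa,d$, the smallest worst case error over all radii
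and all $\rho$-learners is of order $n^{-1/(d+2)}(\log n)^{d/(d+2)}$ if $\kappa=0$, and of
order $n^{-1/(2d+2)}$ if $\kappa>0$.
\end{theorem}
\begin{proof}
We give one pair of models for each term of~\eqref{eq:single}. Each pair has a single probe
and amplitudes $\pm\alpha(x)$, and we take $\eta=1/13$. Before the coin of an excursion is
tossed, the learner's observations depend on the entry state $x$ only through
$\ind\{x\le\rho\}$. So, in every excursion after the first, the coin has conditional mean
$\pm\E[\alpha(x)\mid\ind\{x\le\rho\}]\,\psi$ given those observations. We may therefore use
this conditional expectation in place of $\bar\alpha$ in the integral in~\eqref{eq:KL}.

For the first term, we may assume $\rho>0$. Take the probe with $y=\min\{1,L\rho/h\}$ and
\[
  \alpha(x)=\eta\Bigl(1-\frac x\rho\Bigr)_+\Bigl(1-\frac{d+2}d\,\frac x\rho\Bigr).
\]
This function is $(4\eta/\rho)$-Lipschitz, so (C) holds. It vanishes outside $[0,\rho]$, and
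$\int_0^\rho\alpha(x)x^{d-1}dx=0$. So only the first coin is informative, and the divergence
is at most $3\eta^2$. By~\eqref{eq:V}, the gradients are $\pm\eta f'(0)$, which gives the
first term.

For the second term, let $\lambda$ be the minimum in~\eqref{eq:single}. Let $m$ be the mean
of $F$ conditioned on $x>\rho$, with $m=1$ if $\rho=1$. Take the probe with $y=1$ and
$\alpha(x)=\eta\lambda(m-x)$. Since $\lambda\le L/h$, (C) holds. Excursions that begin outside
$B^\rho$ carry no information, so the divergence is at most
$3\eta^2\lambda^2(1+2^K\rho^d)\le3\eta^2$. Also $m\ge\int x\,dF\ge1/2$. By~\eqref{eq:V}, the
gradients have opposite signs and absolute value at least $c\lambda h^{3/2}$. This
proves~\eqref{eq:single}.

For fixed parameters, \eqref{eq:single} is the sum of a nondecreasing and a nonincreasing
function of $\rho$. They balance at $\rho$ of order $(n\log^2n)^{-1/(d+2)}$ if $\kappa=0$, and
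at $\rho$ of order $n^{-1/(d+1)}$ if $\kappa>0$. This gives the stated rates as lower bounds.
They are attained by~\eqref{eq:oneball}, since some $\rho_k$ is within a factor of two of the
balancing radius.
\end{proof}

\section{Conclusions}

We determined the accuracy with which approximate returns to the start state reveal the
performance of a policy and its gradient. One ball is enough for the performance. For the
gradient, one ball loses a power of $\log n$ with linear logits and a power of $n$ with
general smooth logits. Nested balls remove this loss, and no learner can improve on them by
more than a constant factor.

For a vector parameter, the results apply along each line on which (P) and (C) hold. In
particular, Theorem~\ref{thm:modulus} bounds the Euclidean norm of the gradient difference
with no dependence on the number of parameters. Algorithm~\ref{alg:nested} can be run for
every coordinate on the same path. The upper bounds use (C) only for $|\theta|\le h^{-1/2}$.

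The lower bounds are worst case over $\M$. For $\kappa>0$, this includes the choice of the
policy family, which the learner knows. The hard models need not satisfy the global
Lipschitz conditions on the transition kernel in~\cite[Proposition~3]{SM}, and faster rates
may be possible under those conditions. For finding a stationary policy, we have proved a
lower bound only. Deterministic threshold policies, and adaptation to unknown $L$ and $F$,
are not covered.

\end{document}
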